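\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of the Error Bounds for Learning Continuous-Time Linear Systems under Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadeghi Hafshejani and Shirani Faradonbeh bounded the error of least-squares identification of a continuous-time linear system from one trajectory, for stable, marginally stable, and unstable dynamics. We give a short, self-contained proof of their theorem that treats the three regimes together. The main step is a lower bound for the sample covariance matrix. One integration by parts shows that the first Fourier coefficients of the trajectory are distributed as an isotropic Gaussian matrix plus an independent shift, and no shift can make such a matrix likely to be nearly singular. The resulting error bound is explicit and holds uniformly in time.
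\end{abstract}

\section{Introduction}

Linear stochastic differential equations are a basic model in control, and their dynamics often have to be learned from a single run. If the system is unstable, the state grows exponentially in some directions while it may stay of constant order in others. An analysis of least squares must show that the weak directions are still excited.

In discrete time, finite-sample bounds without strict stability are given in \cite{simchowitz,faradonbeh,sarkar}, and Ziemann \cite{ziemann} has an elementary proof of excitation for Gaussian processes. The arguments of \cite{simchowitz,ziemann} bound the sample covariance from below in each fixed direction and then pass to a net. The size of that net grows like a power, proportional to the dimension, of the largest eigenvalue. Under instability this can overwhelm the probability estimate for one direction.

In continuous time, Basak and Lee \cite{basak} prove asymptotic results under a condition on the multiplicities of the unstable eigenvalues, and \cite{zhou} studies sampled observations. The subject of this paper is the main theorem of Sadeghi Hafshejani and Shirani Faradonbeh \cite{source}, which gives finite-time bounds with no condition on the eigenvalues. Theirs is the only proof of it that we know. The same authors later studied stabilization numerically \cite{later1} and analyzed learning-based control policies \cite{later2}. The latter work, which we have seen only in part, estimates covariances using a Karhunen--Lo\`eve expansion and Jordan coordinates.

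The proof in \cite{source} has three parts: a self-normalized martingale inequality, an upper bound on the sample covariance, and a lower bound on it. The upper bound uses time changes and a finite-time law of the iterated logarithm along Jordan blocks, separately in each regime. The lower bound is the hardest part. It inserts the other two bounds into a Lyapunov identity, splits into cases, and uses four stopping times.

We keep this outline, but prove the three parts independently of each other and of the regime. The upper bound becomes one application of Markov's inequality. For the lower bound, we project the trajectory on finitely many sine functions and show that the joint covariance of the coefficients dominates a multiple of the identity. All of the growth and memory of the system then sits in an independent additive shift. We apply the net to the \emph{inverse} of the Gram matrix, so the size of the shift never enters. The eigenvalues of the system appear only at the end, when the three rates are read off from one inequality.

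Several ingredients are borrowed. The martingale inequality is the method of mixtures \cite{pena,abbasi}, as in \cite{source}. Markov's inequality is a standard way to bound the sample covariance from above \cite{simchowitz,sarkar}. The row-distance argument for shifted Gaussian matrices comes from smoothed analysis \cite{sst,bc}. Our covariance comparison is an analogue of the lower bound for the spectral density of a stable autoregression; see \cite{basu}. The contribution is the reduction of excitation, for arbitrary dynamics, to a shifted Gaussian matrix. All these ingredients are proved below from textbook facts.

Sections \ref{formulation} and \ref{design} describe the model and the estimator. Section \ref{results} states the theorem, and Section \ref{proof} derives it from three lemmas, whose proofs are in the appendices. Section \ref{example} shows that the trajectory length must be restricted in terms of the confidence level.

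\paragraph*{Notation and Terminology}
We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\I_p$ for the identity matrix. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues. A square matrix is stable, marginally stable, or unstable according as the largest real part of its eigenvalues is negative, zero, or positive.

\section{Problem Formulation}
\label{formulation}

The setting is that of \cite{source}. The state starts at a fixed $X_0\in\R^p$ and obeys
\begin{equation*}
dX_t=(A_*X_t+B_*U_t)\,dt+C\,d\W_t ,
\end{equation*}
where $\W$ is a standard $r$-dimensional Wiener process. The matrix $B_*\in\R^{p\times q}$ is known, while $A_*\in\R^{p\times p}$ and $C\in\R^{p\times r}$ are not. The task is to estimate $A_*$ from one trajectory on $[0,T]$.

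\begin{assumption}
\label{assume}
The number $c=\lambda_{\min}(B_*B_*^\top)$ is positive.
\end{assumption}

\section{Exogenous Input and Estimator}
\label{design}

\subsection{Exogenous Input}
The input is white noise of amplitude $\kappa\ge1$. That is, $U_t\,dt=\kappa\,d\U_t$ for a standard $q$-dimensional Wiener process $\U$ independent of $\W$. Stack $\U$ and $\W$ into one Wiener process $Z$, and put $H=[\kappa B_*,\,C]$. Then
\begin{equation}
\label{sde}
dX_t=A_*X_t\,dt+H\,dZ_t,\qquad HH^\top\succeq c\kappa^2\I_p .
\end{equation}

\subsection{Least Squares Estimator}
Define
\begin{equation*}
V_T=\int_0^TX_tX_t^\top dt,\qquad S_T=\int_0^TX_t\,d\W_t^\top .
\end{equation*}
When $V_T$ is invertible, the least-squares estimate is
\begin{equation}
\label{error}
\widehat A_T=\left[\int_0^T(dX_t-\kappa B_*\,d\U_t)X_t^\top\right]V_T^{-1}
=A_*+CS_T^\top V_T^{-1}.
\end{equation}

\section{Main Results}
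\label{results}

The bound involves the following quantities:
\begin{align*}
a&=\max\{1,\lceil\norm{A_*}\rceil\}, &
g(T)&=\max_{0\le t\le T}\norm{e^{A_*t}},\\
R&=\norm{X_0}^2+\norm{B_*}_F^2+\norm{C}_F^2, &
\gamma&=aR/c .
\end{align*}
Note that $g(T)\ge1$ and $\gamma\ge1$. Let $\alpha$ be the largest real part of an eigenvalue of $A_*$, and let $l^*\le p$ be the size of its largest Jordan block.

\begin{theorem}
\label{main}
There is an absolute constant $K$ with the following property. Suppose that Assumption \ref{assume} holds, and let $\kappa\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $T\ge4p+\log(3/\delta)$, the matrix $V_T$ is invertible and
\begin{equation}
\label{master}
\norm{\widehat A_T-A_*}^2\le Ka\,\frac{p\norm{C}^2}{cT\kappa^2}\,\log\frac{\gamma\,T g(T)}{\delta}.
\end{equation}
In particular,
\begin{align}
\norm{\widehat A_T-A_*}^2&=\mathcal O\left(\frac{p\norm{C}^2(\log T-\log\delta)}{cT\kappa^2}\right)
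&&\text{if $A_*$ is stable,}\label{stable}\\
\norm{\widehat A_T-A_*}^2&=\mathcal O\left(\frac{l^*p\norm{C}^2(\log T-\log\delta)}{cT\kappa^2}\right)
&&\text{if $A_*$ is marginally stable,}\label{marginal}\\
\norm{\widehat A_T-A_*}^2&=\mathcal O\left(\frac{p\norm{C}^2(T-\log\delta)}{cT\kappa^2}\right)
&&\text{if $A_*$ is unstable.}\label{unstable}
\end{align}
The implied constants do not depend on $T$, $\delta$, or $\kappa$. Once $T$ exceeds a threshold determined by $A_*,B_*,C,X_0$, they can be taken to be $2Ka$ in \eqref{stable} and \eqref{marginal}, and $(1+\alpha)Ka$ in \eqref{unstable}.
\end{theorem}

Since $l^*p\le p^2$, this contains Theorem 1 of \cite{source}, together with the refinement in Remark 2 there. The constants in that paper also depend on $\norm{A_*}$ and $\alpha$, and its proof also takes $T$ large in terms of $\delta$. Because our constants are free of $\kappa$, one may fix the horizon $T$ and choose $\kappa=\sqrt T$. This gives squared error of order $1/T$ for unstable systems.

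\begin{remark}
The leading constants hide no dimension. In particular, we do not assume that $r$ is comparable to $p$, as is done in \cite{source}. Also, the covariance lower bound proved there for unstable systems has a constant proportional to $1/p$ for large $p$. Lemma \ref{lower} below does not lose this factor.
\end{remark}

\section{Auxiliary Lemmas and Proof of the Theorem}
\label{proof}

The three lemmas hold for every $A_*$ and every $\delta\in(0,1)$. Throughout, let
\begin{equation*}
\mu=\frac{c\kappa^2}{6000\,a},\qquad \overline V_T=V_T+\mu\I_p .
\end{equation*}
The first lemma controls the noise term in \eqref{error}.

\begin{lemma}
\label{selfnorm}
With probability at least $1-\delta$, for all $T\ge0$,
\begin{equation*}
\norm{\overline V_T^{-1/2}S_TC^\top}^2\le2\norm{C}^2\left[\log\det\left(\I_p+\frac{V_T}{\mu}\right)+2\log\frac{5^p}{\delta}\right].
\end{equation*}
\end{lemma}

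The size of $V_T$ enters only through a logarithm, so a crude upper bound is enough.

\begin{lemma}
\label{upper}
With probability at least $1-\delta$, for all $T\ge0$,
\begin{equation*}
\tr V_T\le\kappa^2R\,(1+T)^3g(T)^2/\delta .
\end{equation*}
\end{lemma}

The last lemma is the main step.

\begin{lemma}
\label{lower}
With probability at least $1-\delta$, for all $T\ge4p+\log(1/\delta)$,
\begin{equation*}
V_T\succeq\mu T\,\I_p .
\end{equation*}
\end{lemma}

\subsection{Proof of Theorem \ref{main}}
Apply each lemma with $\delta/3$, and work on the intersection of the three events. Let $T\ge4p+\log(3/\delta)$, so that $T>5$. By Lemma \ref{lower}, each eigenvalue $x$ of $V_T$ satisfies $x\ge\mu T\ge\mu$, and hence $(x+\mu)/x^2\le2/(\mu T)$. Thus \eqref{error} and Lemma \ref{selfnorm} give
\begin{align*}
\norm{\widehat A_T-A_*}^2
&\le\norm{V_T^{-1}\overline V_T^{1/2}}^2\,\norm{\overline V_T^{-1/2}S_TC^\top}^2\\
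&\le\frac{4p\norm{C}^2}{\mu T}\left[\log\left(1+\frac{\tr V_T}{\mu}\right)+2\log\frac{15}{\delta}\right].
\end{align*}
By Lemma \ref{upper}, $\tr V_T/\mu\le18000\,\gamma(1+T)^3g(T)^2/\delta$. Since $15^2\cdot18001\,(1+T)^3\le T^{13}$ for $T\ge5$, the bracket is at most $13\log(\gamma Tg(T)/\delta)$. This proves \eqref{master} with $K=4\cdot6000\cdot13$.

It remains to bound $g$. For a Jordan block $\Lambda$ of size $l$ with eigenvalue $\lambda$, we have $\norm{e^{\Lambda t}}\le e^{t\Re\lambda}\sum_{j<l}t^j/j!$. Hence there is $\beta\ge1$, depending only on $A_*$, such that for $T\ge1$,
\begin{equation*}
\log\big(\gamma Tg(T)\big)\le\log(\gamma\beta)+
\begin{cases}
\log T,&\alpha<0,\\
l^*\log T+\alpha T,&\alpha\ge0 .
\end{cases}
\end{equation*}
Substituting in \eqref{master} yields \eqref{stable}--\eqref{unstable}. The stated values of the constants apply once $T\ge\gamma\beta$ in the first two cases, and once $T\ge\log(\gamma\beta)+l^*\log T$ in the third. \hfill$\blacksquare$

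\section{An Illustration}
\label{example}

The rates above cannot hold for all $\delta$ at a fixed $T$, so some restriction of the kind in Theorem \ref{main} is necessary. The following example shows this and is not used in the proof.

Take $p=q=r=1$, $A_*=X_0=0$, and $B_*=C=\kappa=1$. Then $X=\W+\U$ is independent of $Y=\W-\U$, and It\^o's formula gives
\begin{equation*}
S_T=\frac{X_T^2-2T}{4}+\frac12\int_0^TX_t\,dY_t .
\end{equation*}
Given $X$, the last term is symmetric. Let $\varepsilon^2\le T$. On the event $\max_{t\le T}|X_t|\le\varepsilon$, we have $V_T\le T\varepsilon^2$, and $S_T\le-T/4$ with conditional probability at least $1/2$. In that case the error is at least $1/(4\varepsilon^2)$.

By the small-ball formula for Brownian motion \cite{chung}, the probability that $\max_{t\le T}|X_t|\le\varepsilon$ is asymptotic to $(4/\pi)e^{-\pi^2T/(4\varepsilon^2)}$ as $\varepsilon\to0$. Put $\delta=\frac12e^{-\pi^2T/(4\varepsilon^2)}$. For all small $\delta$, with probability greater than $\delta$,
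\begin{equation*}
|\widehat A_T-A_*|^2\ge\frac{\log^2(2\delta)}{\pi^4T^2}.
\end{equation*}
This grows faster than any multiple of $\log(1/\delta)$.

\section{Conclusion and Future Work}

The three rates of \cite{source} follow from the single inequality \eqref{master}, in which stability matters only through $\log g(T)$. Excitation depends on $A_*$ only through its norm. Our proof of excitation uses Gaussian noise and the full rank of $H$. It would be interesting to find an equally short argument that assumes only controllability.

\section{Appendices}

\subsection{Complementary Notation}
Let $\mathcal N$ be a maximal $\frac12$-separated subset of the unit sphere of $\R^p$. Comparing volumes gives $|\mathcal N|\le5^p$. Every positive semidefinite $p\times p$ matrix $Q$ satisfies
\begin{equation}
\label{net}
\lambda_{\max}(Q)\le2\max_{v\in\mathcal N}v^\top Qv .
\end{equation}
Indeed, a top unit eigenvector $u$ lies within $\frac12$ of some $v\in\mathcal N$, and then $v^\top Qv\ge\lambda_{\max}(Q)(u^\top v)^2\ge(7/8)^2\lambda_{\max}(Q)$.

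\subsection{Proof of Lemma \ref{selfnorm}}
We may assume $C\ne0$. Fix $v\in\mathcal N$ and put $w=C^\top v/\norm{C}$, so that $\norm{w}\le1$. For $\theta\in\R^p$, the martingale $\theta^\top S_tw$ has quadratic variation $\norm{w}^2\theta^\top V_t\theta$. Therefore
\begin{equation*}
\exp\left(\theta^\top S_tw-\tfrac12\theta^\top V_t\theta\right)
\end{equation*}
is a stochastic exponential times a positive, adapted, nonincreasing factor. It is thus a nonnegative supermartingale starting at $1$. By Tonelli's theorem, so is its average over $\theta\sim N(0,\mu^{-1}\I_p)$. Completing the square shows that this average is the continuous process
\begin{equation*}
L_t=\det(\I_p+V_t/\mu)^{-1/2}\exp\left(\tfrac12w^\top S_t^\top\overline V_t^{-1}S_tw\right).
\end{equation*}
The maximal inequality for nonnegative supermartingales gives $\PP(\sup_tL_t>5^p/\delta)\le5^{-p}\delta$. Hence, with probability at least $1-\delta$, for all $v\in\mathcal N$ and $T\ge0$,
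\begin{equation*}
v^\top CS_T^\top\overline V_T^{-1}S_TC^\top v\le\norm{C}^2\left[\log\det(\I_p+V_T/\mu)+2\log(5^p/\delta)\right].
\end{equation*}
The lemma follows from \eqref{net}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{upper}}
The solution of \eqref{sde} is $X_t=e^{A_*t}X_0+\int_0^te^{A_*(t-s)}H\,dZ_s$. By the It\^o isometry and $\kappa\ge1$,
\begin{equation*}
\E\norm{X_t}^2\le g(t)^2\left(\norm{X_0}^2+t\norm{H}_F^2\right)\le\kappa^2R\,(1+t)g(t)^2 .
\end{equation*}
Since $g$ is nondecreasing,
\begin{equation*}
\sup_{T\ge0}\frac{\tr V_T}{(1+T)^3g(T)^2}\le\int_0^\infty\frac{\norm{X_t}^2}{(1+t)^3g(t)^2}\,dt .
\end{equation*}
The right side has mean at most $\kappa^2R$, and Markov's inequality finishes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lower}}
We first prove a version of the shifted Gaussian estimate of \cite{sst,bc}.

\begin{proposition}
\label{shift}
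Let $d\ge1$ be an integer and $n=d+p-1$. Let $N=F+G$, where $F\in\R^{p\times n}$ is fixed and $G$ has independent standard normal entries. Then $\lambda_{\min}(NN^\top)\ge d/(2e^3)$ with probability at least $1-5^pe^{-d}$.
\end{proposition}

\begin{IEEEproof}
Almost surely $N$ has rank $p$. By \eqref{net} applied to $Q=(NN^\top)^{-1}$, it suffices to show that $\PP(v^\top Qv\ge e^3/d)\le e^{-d}$ for each unit vector $v$. Multiplying $N$ on the left by an orthogonal matrix changes $F$ but not the law of $G$. We may therefore take $v$ to be the first coordinate vector.

By the Schur complement formula, $1/Q_{11}$ is the squared distance from the first row of $N$ to the span of the other rows. That span has codimension $d$. Conditionally on the other rows, $1/Q_{11}$ is thus distributed as $\norm{z}^2$, where $z\in\R^d$ is Gaussian with covariance $\I_d$. Whatever its mean, $z$ has density at most $(2\pi)^{-d/2}$. Therefore
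\begin{equation*}
\PP\left(\norm{z}^2\le d/e^3\right)\le e^{d/2}\,\E\,e^{-e^3\norm{z}^2/2}
\le\frac{e^{d/2}}{(2\pi)^{d/2}}\int_{\R^d}e^{-e^3\norm{x}^2/2}\,dx=e^{-d},
\end{equation*}
as required.
\end{IEEEproof}

We now prove the lemma. Fix an integer $k\ge p$, and set $d=ak$ and $n=d+p-1\le2ak$. Let $\varphi(t)\in\R^n$ have the entries $\sqrt{2/k}\,\sin(j\pi t/k)$, $1\le j\le n$, which are orthonormal in $L^2[0,k]$. Define
\begin{equation*}
M=\int_0^kX_t\,\varphi(t)^\top dt\in\R^{p\times n}.
\end{equation*}
Bessel's inequality, applied to $t\mapsto u^\top X_t$ for each $u\in\R^p$, gives
\begin{equation}
\label{bessel}
V_k\succeq MM^\top .
\end{equation}

We claim that the $pn$ entries of $M$ are jointly Gaussian with covariance at least $\rho^2\I_{pn}$, where $\rho^2=c\kappa^2/(8a)^2$. To see this, take $\Theta\in\R^{p\times n}$ and put $f=\Theta\varphi$. Orthogonality of the sines and of the cosines gives
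\begin{equation*}
\norm{f}_{L^2}=\norm{\Theta}_F,\qquad\norm{f'}_{L^2}\le\frac{\pi n}{k}\norm{\Theta}_F\le2\pi a\norm{\Theta}_F .
\end{equation*}
Let $\psi$ solve $-\psi'-A_*^\top\psi=f$ with $\psi(k)=0$. By \eqref{sde}, $d(\psi^\top X)=-f^\top X\,dt+\psi^\top H\,dZ$. Hence
\begin{equation*}
\tr(\Theta^\top M)=\int_0^kf(t)^\top X_t\,dt=\psi(0)^\top X_0+\int_0^k\psi(t)^\top H\,dZ_t
\end{equation*}
is Gaussian, with variance at least $c\kappa^2\norm{\psi}_{L^2}^2$. Since $f(0)=0$ and $\psi(k)=0$, integration by parts yields
\begin{equation*}
\norm{\Theta}_F^2=\int_0^kf^\top(-\psi'-A_*^\top\psi)\,dt=\int_0^k(f'-A_*f)^\top\psi\,dt\le8a\norm{\Theta}_F\norm{\psi}_{L^2}.
\end{equation*}
So the variance is at least $\rho^2\norm{\Theta}_F^2$, which proves the claim.

By the claim, $M/\rho$ has the law of $F+G$, where $G$ has independent standard normal entries and $F$ is an independent Gaussian matrix carrying the mean and the remaining covariance. Apply Proposition \ref{shift} conditionally on $F$, and use \eqref{bessel}. With probability at least $1-5^pe^{-k}$,
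\begin{equation}
\label{integer}
\lambda_{\min}(V_k)\ge\frac{\rho^2d}{2e^3}=\frac{c\kappa^2k}{128e^3a}\ge2\mu k .
\end{equation}

Finally, let $\tau=4p+\log(1/\delta)$. The probability that \eqref{integer} fails for some integer $k\ge\lfloor\tau\rfloor$ is at most
\begin{equation*}
\sum_{k\ge\lfloor\tau\rfloor}5^pe^{-k}\le5^{p+1}e^{-\tau}\le\delta .
\end{equation*}
Outside this event, every real $T\ge\tau$ satisfies $V_T\succeq V_{\lfloor T\rfloor}\succeq2\mu\lfloor T\rfloor\I_p\succeq\mu T\,\I_p$. \hfill$\blacksquare$

\end{document}
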